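# The Sensor Cost of Equivariant Linear Layers for Planar X-Ray Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network layers that read finitely many line integrals of an image are usually only approximately equivariant under rigid motions. We determine, up to constant factors, how many line integrals a linear layer needs to reach a given accuracy. The data are noise-free, and the images lie in $H^s(\mathbb R^2)$, $s>1/2$, with support in the unit disc. Suppose that the layer must have equivariance defect at most $\varepsilon$ and gain at least $w_j$ on images of bandwidth $2^j$, for $j_0(s)\le j\le J$, where the $w_j$ are non-increasing and $w_J\ge\varepsilon2^{Js}$. Then the least possible number of sensors is of order $\sum_j2^j(w_j/\varepsilon)^{1/s}$. Thus the costs of different scales add up, whatever the sensor positions, quadrature weights and output representation. As a consequence, the optimal error for recovering such images in $H^{-s}$ from $m$ line integrals, by any deterministic method, is of order $(\log m/m)^s$, whereas general linear measurements achieve $m^{-s}$. The lower bound is proved by constructing invisible images from holomorphic functions of two variables, guided by a minimum spanning tree of the sensors.

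## 1. Introduction

In computerized tomography, a rigid motion of the object induces a known transformation of its sinogram. Beckmann and Heilenkötter [1] use this fact to design equivariant networks that act on the sinogram itself. Their visibility condition says that a group action passes to the measurements exactly when it preserves the null space of the measurement operator. The full Radon transform satisfies this condition, but sampling destroys it. They therefore replace their first layer by a quadrature rule with learned weights, and they observe experimentally that invariance improves as views are added around the object.

We ask how far this can be pushed if the sensors, the weights and the layer may all be chosen freely. The zero layer is perfectly equivariant, so the answer must depend on how strongly the layer responds to the image. We prescribe a gain $w_j$ at each bandwidth $2^j$. For linear layers on $H^s$ images in the disc, and non-increasing gains that stay above the error level, we prove that an equivariance defect $\varepsilon$ costs

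$$
m\asymp\sum_j2^j\,(w_j/\varepsilon)^{1/s}
$$

sensors. The $j$-th term is the size of a scan with $2^j$ views and $(w_j/\varepsilon)^{1/s}$ rays per view.

The main point is that the sum cannot be replaced by its largest term. One might hope that a well-designed sensor set serves as a few finely sampled views for coarse features and, at the same time, as many coarsely sampled views for fine features. Our lower bound shows that such sharing saves at most a constant factor.

### 1.1. Literature Review

Approximate equivariance is commonly controlled by comparison with an exactly equivariant operator. Berndt and Stühmer [2], for example, relate the defect to the distance from the equivariant subspace. Such estimates do not say how small the defect can be for a given number of sensors.

For the Radon transform, Natterer [12, 13] obtained the worst-case $L^2$ reconstruction error $m^{-s/2}$. Sampling of essentially band-limited images is treated in [13, 16]. Our theorem allows a different accuracy at every frequency.

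The closest rates known to us come from approximation by shallow $\mathrm{ReLU}^k$ networks. Differentiating a neuron $k+1$ times gives a line measure. Recovery of $H^s$ images in $H^{-t}$ is therefore formally dual to approximating functions of smoothness $s+t$ with $k+1=s$. In this dictionary, Petrushev's theorem [14] covers $t\le1/2$, and higher smoothness is listed as open in [11]. Siegel and Xu [15] use multiscale spline constructions to reach the order $m^{-(k+1)}$, up to a logarithm, for very smooth targets, and they show that this exponent cannot be improved. Liu, Mao and Xu [9] give bounds that depend on the geometry of fixed neurons. The pure powers in Corollary 4.2 are in the spirit of this literature. To our knowledge, the additive lower bound for arbitrary sensor sets is new, and so are the resulting logarithm and integral criterion.

Our proofs borrow several classical ideas. Smooth analytic functions that vanish on thin sets go back to Carleson [4]. Peak functions for sets of small length in several variables appear in Davie and Øksendal [6]. Our description of sinograms by functions on the bidisc is a reformulation of Cormack's formula [5], closely related to its fan-beam form in [8]. The upper bound combines sampling of the type used by Marr [10] with the level-by-level allocation familiar from sparse grids.

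### 1.2. Overview of the Paper

Section 2 defines defect and gain and collects standard facts. Section 3 states the main theorem and proves its lower bound. Section 4 constructs matching layers and derives consequences for nonlinear methods.

## 2. Mathematical Setting and Preliminaries

### 2.1. General Setting

Fix $s>1/2$ and put

$$
\alpha=s-\tfrac12,\qquad \sigma=s+\tfrac12,\qquad L=\lceil\sigma\rceil .
$$

Constants in $\lesssim$ and $\asymp$ depend only on $s$ unless stated otherwise. We write $\langle v\rangle=1+|v|$, and $B_\rho$ is the closed disc of radius $\rho$ about the origin. The Sobolev norm with Fourier weight $(1+|\xi|^2)^{\beta/2}$ is denoted by $\|\cdot\|_\beta$, normalized so that $\|\cdot\|_0$ is the $L^2$ norm.

The source space is the real Hilbert space

$$
\mathcal X=\{x\in H^s(\mathbb R^2):\operatorname{supp}x\subset B_1\}.
$$

The Radon transform $\mathscr Rx(r,\varphi)$ is the integral of $x$ over the line $u_1\cos\varphi+u_2\sin\varphi=r$. By the trace theorem, it is continuous in $(r,\varphi)$, and each of its values is a bounded functional on $\mathcal X$.

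A *sensor set* is a finite set $V$ of pairs $(r,\varphi)$, and $\mathrm S_V$ denotes evaluation on $V$. An element of $\ker(\mathrm S_V\mathscr R)\subset\mathcal X$ is called a *ghost*.

### 2.2. Defect and Gain

The group $\mathrm{SE}(2)$ acts on images by $\mathscr P_{\mathcal X}[g]x=x\circ g^{-1}$. A *linear layer on $V$* is an operator

$$
\mathscr L=\Phi\,\mathrm S_V\mathscr R:\mathcal X\to\mathcal Z,
$$

where $\Phi$ is linear and $\mathcal Z$ is a normed space carrying a linear representation $\mathscr P_{\mathcal Z}$ of $\mathrm{SE}(2)$. The first convolution in [1], regarded as a map into functions on the group, has this form for every choice of kernel and quadrature weights. We define

$$
\operatorname{def}(\mathscr L)=\sup\big\{\|\mathscr L\mathscr P_{\mathcal X}[g]x-\mathscr P_{\mathcal Z}[g]\mathscr Lx\|_{\mathcal Z}:\ g\in\mathrm{SE}(2),\ x,\mathscr P_{\mathcal X}[g]x\in\mathcal X,\ \|x\|_s\le1\big\}
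$$

and the *gain at bandwidth $d$*,

$$
\operatorname{gain}(\mathscr L,d)=\inf\big\{\|\mathscr Lx\|_{\mathcal Z}:\ x\in\mathcal X,\ \|x\|_0=1,\ \|x\|_s\le d^s\big\}.
$$

### 2.3. Analytic Tools

For a sinogram $y$, let $[y]_\beta^2=\int_0^{2\pi}\|y(\cdot,\varphi)\|_\beta^2\,\mathrm d\varphi$. For compactly supported $x\in L^2$, the Fourier slice theorem [13] gives

$$
\|x\|_s\lesssim[\mathscr Rx]_\sigma,\qquad \|x\|_{-1/2}\lesssim[\mathscr Rx]_0,\qquad [\partial_r\mathscr Rx]_0\lesssim\|x\|_{1/2}. \tag{2.1}
$$

Let $Z_{n,l}$, with $n\ge1$ and $l\in\{1-n,3-n,\dots,n-1\}$, be the Zernike polynomials of degree $n-1$, extended by zero outside $B_1$. They form an orthogonal basis of $L^2(B_1)$, and by [5]

$$
\|Z_{n,l}\|_0^2=\frac\pi n,\qquad \mathscr RZ_{n,l}(\cos\psi,\varphi)=\frac2n\sin(n\psi)\,e^{il\varphi}\quad(0\le\psi\le\pi). \tag{2.2}
$$

Let $a_n(x)$ be the $L^2$ norm of the component of $x|_{B_1}$ of degree $n-1$. For each fixed $\beta\ge0$,

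$$
\sum_nn^{2\beta}a_n(x)^2\lesssim\|x\|_\beta^2,\qquad\text{and}\qquad\|x\|_{-\beta}^2\lesssim\sum_nn^{-2\beta}a_n(x)^2\ \text{ if }\operatorname{supp}x\subset B_1. \tag{2.3}
$$

Indeed, the operator $1-\nabla\cdot(I-uu^T)\nabla$ is symmetric on $C^\infty(B_1)$ and has eigenvalue $n^2$ on $Z_{n,l}$. This proves the first inequality for even integers $\beta$. Interpolation gives the other $\beta$, and duality gives the second inequality.

We also use the Gagliardo–Nirenberg inequalities and the product estimate on $\mathbb R^2$ (see [3, 7]):

$$
\|\nabla^kf\|_{L^{2n/k}}\lesssim\|f\|_{L^\infty}^{1-k/n}\|\nabla^nf\|_{L^2}^{k/n}\qquad(1\le k\le n\le L), \tag{2.4}
$$

$$
\|f\|_\sigma\lesssim\|f\|_{L^\infty}^{1-\sigma/L}\|f\|_{W^{L,p}}^{\sigma/L}\qquad(p=2\sigma/L\in(1,2]), \tag{2.5}
$$

$$
\|f_1f_2\|_\sigma\lesssim\|f_1\|_{L^\infty}\|f_2\|_\sigma+\|f_2\|_{L^\infty}\|f_1\|_\sigma. \tag{2.6}
$$

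## 3. Mathematical Results

**Theorem 3.1 (sensor cost of equivariance).** *For every $s>1/2$ there is an integer $j_0\ge0$ with the following property. Let $J\ge j_0$, $\varepsilon>0$ and*

$$
w_{j_0}\ge w_{j_0+1}\ge\dots\ge w_J\ge\varepsilon2^{Js}.
$$

*Let $m$ be the least size of a sensor set carrying a linear layer $\mathscr L$ with*

$$
\operatorname{def}(\mathscr L)\le\varepsilon\qquad\text{and}\qquad\operatorname{gain}(\mathscr L,2^j)\ge w_j\quad(j_0\le j\le J).
$$

*Then, with constants depending only on $s$,*

$$
m\asymp\sum_{j=j_0}^J2^j\,(w_j/\varepsilon)^{1/s}.
$$

We comment on the statement before turning to the proof. The gain of any layer is non-increasing in the bandwidth. The condition $w_J\ge\varepsilon2^{Js}$ says that the required response is at least as large as the equivariance error permitted on the same images.

The lower bound applies to any finite family of lines, including fan-beam and limited-angle scans. It needs no separation of the sensors and no bound on the weights. It uses only translations, so it also applies to the affine group considered in [1].

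The lower bound follows from a statement about individual sensor sets. Put

$$
\Gamma(\psi,\varphi)=\Big(\tan\frac{\psi+\varphi}2,\ \tan\frac{\psi-\varphi}2\Big).
$$

Let $E_V\subset\mathbb R^2$ consist of those points $\Gamma(\pm\psi,\varphi)$, with $(\frac12\cos\psi,\varphi)\in V$ and $0\le\psi\le\pi$, whose coordinates are finite. Then $\#E_V\le2\,\#V$. For a finite set $E\subset\mathbb R^2$, fix a Euclidean minimum spanning tree and define

$$
\Theta_\lambda(E)=\sum_{\text{edges }e}\min\big\{(\lambda|e|)^{1/2},\,(\lambda|e|)^{-\alpha}\big\}.
$$

This is a weighted count of the edges of length about $1/\lambda$. Each edge contributes two geometric series when $\lambda$ runs through the powers of two, so

$$
\sum_{k\in\mathbb Z}\Theta_{2^k}(E)\lesssim\#E. \tag{3.1}
$$

**Theorem 3.2 (ghosts from spanning trees).** *There are powers of two $d_0,C_1\ge1$, depending only on $s$, with the following property. Let $V$ be a sensor set, and let $\lambda\ge d\ge d_0$ be powers of two with*

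$$
\Theta_\lambda(E_V)\le\lambda d.
$$

*Then there are a ghost $x$ and a smooth probability density $\phi$, both supported in $B_{1/2}$, such that*

$$
\|x\|_s\le(C_1\lambda)^s,\qquad\|\phi*x\|_0=1,\qquad\|\phi*x\|_s\le(C_1d)^s.
$$

This is a quantitative failure of the visibility condition. The image $x$ is invisible, but an average of its translates is an image of bandwidth about $d$, to which the layer must respond.

*Proof of the lower bound in Theorem 3.1.* Define $j_0$ by $2^{j_0}=2C_1d_0$. Let $\mathscr L$ be a layer on $V$ with the required defect and gains. Put $\lambda_j=(w_j/\varepsilon)^{1/s}$, so that $\lambda_j\ge2^j$.

For fixed $j$, let $d=2^j/(2C_1)$, and let $\lambda$ be the power of two with $\lambda_j/2\le C_1\lambda<\lambda_j$. Then $\lambda\ge d\ge d_0$.

Suppose that $\Theta_\lambda(E_V)\le\lambda d$, and take $x,\phi$ from Theorem 3.2. Since $\mathscr Lx=0$, we have $\|\mathscr L(x(\cdot-u))\|_{\mathcal Z}\le\varepsilon\|x\|_s$ for $|u|\le1/2$. Averaging against $\phi$ gives

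$$
w_j\le\|\mathscr L(\phi*x)\|_{\mathcal Z}\le\varepsilon(C_1\lambda)^s<w_j,
$$

a contradiction. Hence

$$
\Theta_\lambda(E_V)>\lambda d\gtrsim2^j\lambda_j. \tag{3.2}
$$

All indices $j$ that lead to the same $\lambda$ satisfy $\lambda_j\asymp\lambda$. Their terms $2^j\lambda_j$ therefore sum to at most a constant times the largest one. Summing (3.2) over the distinct values of $\lambda$ and using (3.1), we obtain $\sum_j2^j\lambda_j\lesssim\#V$. ∎

The rest of this section proves Theorem 3.2. We would like to multiply functions that vanish at different groups of sensors, but a product of sinograms need not be a sinogram. We therefore work in an algebra that maps into the range of $\mathscr R$.

Let $\mathbb H$ be the open upper half-plane. Let $\mathcal H$ be the algebra of bounded continuous functions on $\overline{\mathbb H}{}^2\subset\mathbb C^2$ that are holomorphic in $\mathbb H^2$. All norms and pointwise estimates for its elements refer to their restrictions to $\mathbb R^2$.

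### 3.1. Peak Functions

**Lemma 3.3.** *Let $F\subset\mathbb R$ be finite and nonempty. Suppose that, for every $j\ge0$, it meets at most $M2^{3j/4}$ dyadic intervals of length $2^{-j}$. Then there is a function $h$, continuous on $\overline{\mathbb H}$ and holomorphic in $\mathbb H$, with*

$$
h|_F=1,\qquad|h|\le2,\qquad|h(z)|\lesssim\frac M{\operatorname{dist}(z,F)},\qquad\|h\|_{H^{L+1}(\mathbb R)}^2\lesssim M.
$$

*Proof.* Let $I$ range over the dyadic intervals of length at most $1$ that meet $F$, and put $c_I=\min(F\cap I)$. Let $F_j$ be the union of those of length $2^{-j}$, so that $|F_j|\le M2^{-j/4}$. Define

$$
U_j(z)=\sum_{|I|=2^{-j}}\frac{|I|}{|I|-i(z-c_I)},\qquad U=\sum_{j\ge0}U_j,\qquad h=1-e^{-9(L+1)U}.
$$

Write $\delta=\operatorname{dist}(z,F)$ and $\delta_1=\min(1,\delta)$. The series converges locally uniformly on $\overline{\mathbb H}\setminus F$, every term has positive real part, and $|U|\lesssim M/\delta$.

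If $I$ contains a point of $F$ nearest to $z$ and $|I|\ge\delta$, then $|z-c_I|\le2|I|$, and the corresponding term has real part at least $1/9$. There are at least $\log_2(1/\delta_1)$ such intervals. Consequently

$$
|1-h|\le\delta_1^{L+1},\qquad|h|\le\min\{2,\,9(L+1)|U|\}.
$$

This proves continuity and the first three assertions.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator and put $G=\sum_j\mathcal M1_{F_j}$. The maximal theorem gives $\|G\|_{L^p}\lesssim M^{1/p}$ for each fixed $1<p<\infty$. On $\mathbb R$ we have $\operatorname{Re}U_j\lesssim\mathcal M1_{F_j}$. Since $U_j$ belongs to the Hardy space, $\|U_j\|_{L^2}=\sqrt2\|\operatorname{Re}U_j\|_{L^2}$. Summing over $j$ gives $\|h\|_{L^2}^2\lesssim M$.

For real $z\notin F$ and $k\ge1$,

$$
|U_j^{(k)}(z)|\lesssim\int_{F_j}(\delta+|z-b|)^{-k-1}\,\mathrm db\lesssim\delta^{-k}\mathcal M1_{F_j}(z).
$$

The chain rule now gives

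$$
|h^{(k)}|\lesssim\delta_1^{L+1-k}(G+G^k)\qquad(1\le k\le L+1).
$$

Thus the required Sobolev bound holds on $\mathbb R\setminus F$. For $1\le k\le L$, the one-sided limits of $h^{(k)}$ at points of $F$ exist, and they vanish because $h^{(k)}/\delta_1\in L^2$. Hence $h\in H^{L+1}(\mathbb R)$, with the same bound. ∎

For a finite set $E\subset\mathbb R^2$, let $N(E,\rho)$ be the number of half-open squares of the grid $\rho\mathbb Z^2$ that meet $E$. For $\nu>0$ put

$$
M_\nu(E)=\sum_{j\ge0}2^{-3j/4}N(E,2^{-j}/\nu).
$$

Shifting the index shows that

$$
M_{2^k\nu}(E)\le2^{3k/4}M_\nu(E)\qquad(k=0,1,2,\dots). \tag{3.3}
$$

**Lemma 3.4.** *Let $E\subset c+B_\rho$ be finite and nonempty, and suppose that $M:=M_\nu(E)\le\nu\rho$. Then there is $q\in\mathcal H\cap C^L(\mathbb R^2)$ with $q|_E=1$ and, for $1\le k\le L$,*

$$
|q(v)|\lesssim\Big(1+\frac{|v-c|}\rho\Big)^{-1/2},\qquad\|q\|_{L^4}^2\lesssim\frac M\nu,
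$$

$$
\|\nabla^kq\|_{L^2}^2\lesssim M\nu^{2k-2},\qquad\|\nabla^kq\|_{L^\infty}\lesssim M^{1/2}\nu^k.
$$

*Proof.* By scaling, assume $\nu=1$. For $0\le\tau\le1$, the map $\pi_\tau v=\tau v_1+(1-\tau)v_2$ sends $\mathbb H^2$ into $\mathbb H$. The set $\pi_\tau E$ satisfies the hypothesis of Lemma 3.3 with $2M$ in place of $M$. The explicit function $h_\tau$ constructed there is measurable in $\tau$. Put

$$
q(v)=\int_0^1h_\tau(\pi_\tau v)\,\mathrm d\tau.
$$

Then $q\in\mathcal H$, $|q|\le2$ and $q|_E=1$. Since $M\le\rho$,

$$
|h_\tau(\pi_\tau v)|\lesssim\min\Big\{1,\frac\rho{|\pi_\tau(v-c)|}\Big\}\le\Big(\frac\rho{|\pi_\tau(v-c)|}\Big)^{1/2}.
$$

Together with $\int_0^1|\pi_\tau v|^{-1/2}\,\mathrm d\tau\lesssim|v|^{-1/2}$, this proves the decay estimate. The embedding $H^{L+1}(\mathbb R)\subset C_b^L(\mathbb R)$ gives $q\in C^L$ and the $L^\infty$ bounds.

In the coordinates $\xi=\zeta(\tau,1-\tau)$ we have $\mathrm d\xi=|\zeta|\,\mathrm d\zeta\,\mathrm d\tau$. The Fourier transform $\hat q(\xi)$ is a constant multiple of $\hat h_\tau(\zeta)/|\zeta|$ for $0\le\tau\le1$ and vanishes elsewhere. Therefore

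$$
\|q\|_{\dot H^\beta}^2\asymp\int_0^1\|h_\tau\|_{\dot H^{\beta-1/2}}^2\,\mathrm d\tau\lesssim M\qquad(1/2\le\beta\le L).
$$

The remaining bounds follow, using $\dot H^{1/2}(\mathbb R^2)\subset L^4$. ∎

We next multiply many such functions. Fix

$$
A=24L+3,\qquad K=L+6A,\qquad\chi(v)=(1-iv_1)^{-A}(1-iv_2)^{-A}.
$$

Then $\chi\in\mathcal H$, $\chi(0)=1$ and $|\nabla^k\chi|\lesssim\langle v\rangle^{-A}$ for $0\le k\le L$.

**Lemma 3.5.** *Let $0<\eta\le1$. Consider finitely many sets $E_i\subset c_i+B_{\rho_i}$ as in Lemma 3.4, with $\rho_i\le1$ and $M_{\nu_i}(E_i)\le\eta\nu_i\rho_i$, and let $q_i$ be their peak functions. Put $\omega_i(v)=(1+|v-c_i|/\rho_i)^{-3}$ and assume that $\sum_i\omega_i\le C_0$ on $\mathbb R^2$. Then*

$$
\Psi=\prod_i(1-q_i^K)\in\mathcal H
$$

*vanishes on every $E_i$ and satisfies $|\Psi|\lesssim1$ and $\int_{B_1}|1-\Psi|\lesssim\eta^2$. Moreover, for $1\le n\le L$ and $1\le p\le2$,*

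$$
\|\chi\Psi\|_{W^{n,p}}^p\lesssim1+\sum_i\langle c_i\rangle^{-A}\int_{\mathbb R^2}\Lambda_i^{np}\,\omega_i,\qquad\Lambda_i=\max_{1\le k\le n}|\nabla^kq_i|^{1/k}. \tag{3.4}
$$

*The constants depend only on $s$ and $C_0$.*

*Proof.* We have $|q_i|\lesssim\omega_i^{1/6}$. Hence every subproduct of $\Psi$ is bounded by $\exp(\sum_i|q_i|^K)\lesssim1$, and $|1-\Psi|\lesssim\sum_i|q_i|^K$. On $B_1$ we have $|q_i|^{K-4}\lesssim\langle c_i\rangle^{-3}$. The $L^4$ bound therefore gives

$$
\int_{B_1}|1-\Psi|\lesssim\eta^2\sum_i\rho_i^2\langle c_i\rangle^{-3}\lesssim\eta^2\int_{\mathbb R^2}\langle v\rangle^{-3}\sum_i\omega_i(v)\,\mathrm dv\lesssim\eta^2.
$$

Put $S=\sum_i\omega_i^A\Lambda_i^{np}$. For $1\le k\le n$, the chain rule and Hölder's inequality yield

$$
\sum_i|\nabla^k(q_i^K)|\lesssim\sum_i\omega_i^A\Lambda_i^k\lesssim S^{k/(np)}.
$$

By Leibniz' rule and the bound on subproducts, $|\nabla^k\Psi|\lesssim S^{k/(np)}$. Thus $|\nabla^k(\chi\Psi)|^p\lesssim\langle v\rangle^{-A}(1+S)$ for $0\le k\le n$. Finally, $\rho_i\le1$ implies $\langle v\rangle^{-A}\omega_i(v)^{A-1}\le\langle c_i\rangle^{-A}$. Integration gives (3.4). ∎

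### 3.2. Decomposition Along the Spanning Tree

The next lemma divides the points into dense clusters and isolated small clusters. Dense clusters are inexpensive to remove because few small squares cover them. Isolated clusters are inexpensive because they can be removed at a lower frequency. The two branches in the definition of $\Theta_\lambda$ measure these two costs.

**Lemma 3.6.** *Let $E\subset\mathbb R^2$ be finite, let $\lambda\ge d\ge1$ be powers of two with $\Theta_\lambda(E)\le\lambda d$, and let $0<\eta\le1$. Then there are $v_0\in[1,2]^2$ and $f\in\mathcal H$ such that $f$ vanishes on $d(E-v_0)$ and*

$$
|f(v)|\lesssim\langle v\rangle^{-3},\qquad\int_{B_1}|f-\chi^2|\lesssim\eta^2,\qquad\|f\|_\sigma\lesssim_\eta(\lambda/d)^s.
$$

*Only the last constant depends on $\eta$.*

*Proof.* Replace $E$ by $dE$ and put $\mu=\lambda/d$. The hypothesis becomes $\Theta_\mu(E)\le\mu d^2$.

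*Step 1: clusters.* Delete all tree edges longer than $1/\mu$, and call the vertex sets of the remaining components *clusters*. For a cluster $C$, put

$$
\kappa_C=\sum_{e\text{ within }C}(\mu|e|)^{1/2},\qquad\Delta_C=\operatorname{dist}(C,E\setminus C),
$$

with $\Delta_C=\infty$ if $C=E$. A minimum spanning tree contains a shortest connection across every cut. So a finite $\Delta_C$ is the length of a deleted edge incident to $C$. In particular $\Delta_C>1/\mu$, and

$$
\sum_C\big(\kappa_C+(\mu\Delta_C)^{-\alpha}\big)\le2\mu d^2. \tag{3.5}
$$

A tree of length $\ell$ meets $O(1+\ell/\rho)$ grid squares of side $\rho$. Applying this after deleting the edges longer than $\rho$, we get

$$
N(C,\rho)\lesssim1+\sum_{e\text{ within }C}\min\{1,|e|/\rho\}\le1+\kappa_C(\mu\rho)^{-1/2}.
$$

Consequently, for every $\nu>0$,

$$
M_\nu(C)\lesssim1+\kappa_C(\nu/\mu)^{1/2}. \tag{3.6}
$$

Call $C$ *heavy* if $\kappa_C>1$ and *light* otherwise. Let $H$ be the union of the heavy clusters. A light cluster has diameter at most $\kappa_C^2/\mu\le1/\mu$. Choose a point $c_C$ in each light cluster.

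*Step 2: choice of origin.* For each square $Q$ of the unit grid, with centre $c_Q$, put

$$
b_Q=M_\mu(H\cap Q)+\sum_{C\text{ light},\ c_C\in Q}(\mu\Delta_C)^{-\alpha}.
$$

The grids in the definition of $M_\mu$ refine the unit grid, so $\sum_QM_\mu(H\cap Q)=M_\mu(H)$. By (3.5) and (3.6), $\sum_Qb_Q\lesssim\mu d^2$.

Average $\sum_Qb_Q\langle c_Q-n_0\rangle^{-3}$ over the $d^2$ lattice points $n_0\in[d,2d)^2$. For some $n_0$ this sum is $O(\mu)$. Set $v_0=n_0/d$ and translate by $-n_0$, which preserves these grids. We then have

$$
\sum_Qb_Q\langle c_Q\rangle^{-3}\lesssim\mu. \tag{3.7}
$$

*Step 3: heavy clusters.* Apply Lemma 3.5 to the nonempty sets $H\cap Q$, with centres $c_Q$ and radii $1$. The overlap condition holds with an absolute constant. By (3.7), $M_\mu(H\cap Q)\lesssim\mu\langle c_Q\rangle^3$. By (3.3), we can therefore choose $\nu_Q=2^k\mu$, $k\ge0$, with

$$
M_{\nu_Q}(H\cap Q)\le\eta\nu_Q,\qquad\nu_Q\lesssim_\eta\mu\langle c_Q\rangle^{12}.
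$$

Call the resulting product $\Psi_1$. For $n\in\{1,L\}$, inequality (2.4) and Lemma 3.4 give

$$
\int\Lambda_Q^{2n}\lesssim\|\nabla^nq_Q\|_{L^2}^2\lesssim\nu_Q^{2n-1}.
$$

By (3.4) with $p=2$ and the choice of $A$, we get $\|\chi\Psi_1\|_n^2\lesssim_\eta\mu^{2n-1}$. Interpolation yields

$$
\|\chi\Psi_1\|_\sigma^2\lesssim_\eta\mu^{2\sigma-1}=\mu^{2s}.
$$

*Step 4: light clusters.* For each light cluster put

$$
D_C=\min(\Delta_C,1),\qquad\rho_C=(D_C/\mu)^{1/2},\qquad\nu_C=R/\rho_C,
$$

where $R\ge1$. Then $1/\mu\le\rho_C\le1$ and $C\subset c_C+B_{\rho_C}$. By (3.6), $M_{\nu_C}(C)\lesssim R^{1/2}$. Choose $R$, depending only on $\eta$, so that $M_{\nu_C}(C)\le\eta R=\eta\nu_C\rho_C$.

We check the overlap condition. The open discs with centres $c_C$ and radii $D_C/2$ are disjoint, so a given point $v$ lies in at most one of them. Among the other clusters, those with $2^j\le\mu D_C<2^{j+1}$ have $2^j/\mu$-separated centres at distance at least $2^{j-1}/\mu$ from $v$, and they have $\rho_C\asymp2^{j/2}/\mu$. They contribute $O(2^{-3j/2})$ to $\sum_C\omega_C(v)$. Summing over $j\ge0$ gives an absolute bound.

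Let $\Psi_2$ be the product from Lemma 3.5. Lemma 3.4 gives $\Lambda_C\lesssim_\eta1/\rho_C$. Apply (2.5), and then (3.4) with $n=L$ and $p=2\sigma/L$:

$$
\|\chi\Psi_2\|_\sigma^2\lesssim_\eta1+\sum_{C\text{ light}}\langle c_C\rangle^{-3}\rho_C^{2-2\sigma}
=1+\mu^{2\alpha}\sum_{C\text{ light}}\langle c_C\rangle^{-3}(\mu D_C)^{-\alpha}.
$$

In the last sum, clusters with $\Delta_C\le1$ contribute $O(\mu)$ by (3.7). The others have $1$-separated centres and contribute $O(1)$. Hence $\|\chi\Psi_2\|_\sigma^2\lesssim_\eta\mu^{2\alpha+1}=\mu^{2s}$.

By Lemma 3.5 and (2.6), the function $f=(\chi\Psi_1)(\chi\Psi_2)$ has all the stated properties. ∎

### 3.3. From Holomorphic Functions to Sinograms

Put $z_1=e^{i(\psi+\varphi)}$, $z_2=e^{i(\psi-\varphi)}$ and

$$
\Omega(\psi,\varphi)=e^{i\psi}\big[(1+z_1)(1+z_2)(1-z_1z_2)\big]^{2L}.
$$

**Lemma 3.7.** *Let $f\in\mathcal H\cap H^\sigma(\mathbb R^2)$. Put $G=\Omega\cdot(f\circ\Gamma)$, with value zero where a coordinate of $\Gamma$ is infinite. Then there is a complex-valued $x\in H^s(\mathbb R^2)$, supported in $B_1$, such that*

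$$
\mathscr Rx(\cos\psi,\varphi)=G(\psi,\varphi)-G(-\psi,\varphi)\qquad(0\le\psi\le\pi), \tag{3.8}
$$

*and $\|x\|_s\lesssim\|f\|_\sigma$, $[\mathscr Rx]_0\lesssim\|f\|_0$.*

*Proof.* The coordinates of $\Gamma$ are $v_k=i(1-z_k)/(1+z_k)$, and this map sends the unit disc onto $\mathbb H$. Thus

$$
F(z_1,z_2)=[(1+z_1)(1+z_2)]^{2L}f(v_1,v_2)
$$

is holomorphic in the bidisc and continuous on its closure. On the torus, the angular derivative in $z_k$ is $\frac12(1+v_k^2)\partial_{v_k}$, while $1+z_k=2/(1-iv_k)$. The prefactor therefore absorbs the growth caused by up to $L$ derivatives. The linear map $f\mapsto F$ is bounded from $H^\beta(\mathbb R^2)$ to $H^\beta(\mathbb T^2)$ for $\beta=0,L$, and by interpolation for $\beta=\sigma$.

We have $G=e^{i\psi}(1-e^{2i\psi})^{2L}F$. Let $y$ be the right-hand side of (3.8), extended by zero for $|r|>1$. Each application of $\partial_r=-(\sin\psi)^{-1}\partial_\psi$ lowers the order of vanishing at $\psi=0,\pi$ by at most two. Hence $[y]_\beta\lesssim\|F\|_{H^\beta(\mathbb T^2)}$ for arbitrary $F$ and $\beta=0,L$, and again by interpolation for $\beta=\sigma$.

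If $F$ is a polynomial, then $G$ is a linear combination of terms $e^{i\psi}z_1^az_2^b$ with $a,b\ge0$. Such a term contributes

$$
2i\sin((a+b+1)\psi)\,e^{i(a-b)\varphi}
$$

to $y$. By (2.2), $y=\mathscr Rx$ for some $x$ supported in $B_1$. By (2.1), $\|x\|_s\lesssim\|F\|_{H^\sigma(\mathbb T^2)}$.

In general, the square partial Fourier sums of $F$ are polynomials that converge to $F$ in $H^\sigma(\mathbb T^2)$. Passing to the limit gives $x$. Both sides of (3.8) are continuous, so equality holds everywhere. ∎

*Proof of Theorem 3.2.* We construct $x$ and $\phi$ in $B_1$, with $\mathscr Rx(2r,\varphi)=0$ for all $(r,\varphi)\in V$. Shrinking the plane by a factor of two then proves the theorem and changes only constants.

Take $v_0$ and $f$ from Lemma 3.6 for $E=E_V$, with $\eta$ to be fixed below. Apply Lemma 3.7 to $f(d(\cdot-v_0))$, which vanishes on $E_V$. The resulting image $x$ has the required vanishing line integrals, and

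$$
\|x\|_s\lesssim_\eta d^{\sigma-1}(\lambda/d)^s=d^{-1/2}\lambda^s,\qquad[\mathscr Rx]_0\lesssim d^{-1}. \tag{3.9}
$$

Write $v_0=\Gamma(\psi_0,\varphi_0)$ with $\psi_0\pm\varphi_0\in[\pi/2,2\arctan2]$. Put $r_0=\cos\psi_0$ and $\Omega_0=\Omega(\psi_0,\varphi_0)$. Uniformly in $v_0$, we have $|\Omega_0|\asymp1$, and the map $(r,\varphi)\mapsto\Gamma(\arccos r,\varphi)$ is bi-Lipschitz near $(r_0,\varphi_0)$.

Let $T$ be the square $|r-r_0|,|\varphi-\varphi_0|\le b/d$, where $b>0$ is small. If $\Gamma(\psi,\varphi)=(v_1,v_2)$, then $\Gamma(-\psi,\varphi)=(-v_2,-v_1)$. On $T$ this second point has distance at least $1$ from $v_0$, so the second term of (3.8) is $O(d^{-3})$. Using $\chi(0)=1$ and Lemma 3.6 for the first term, we obtain

$$
\frac1{|T|}\int_T|\mathscr Rx-\Omega_0|\lesssim b+\eta^2b^{-2}+d^{-3}. \tag{3.10}
$$

Let $\phi$ be a fixed smooth radial probability density on $B_1$, rescaled to $B_{b/d}$. Then $\mathscr R\phi$ is a probability density in $r$, supported in $[-b/d,b/d]$ and bounded by $O(d/b)$. Moreover $\mathscr R(\phi*x)=\mathscr R\phi*_r\mathscr Rx$.

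Choose $b$ small, then $\eta$ small, and then $d_0$ large, all depending only on $s$. By (3.10), the mean of $\mathscr R(\phi*x)(r_0,\varphi)$ over $|\varphi-\varphi_0|\le b/d$ is within $|\Omega_0|/2$ of $\Omega_0$. Replace $x$ by $\operatorname{Re}(x/\Omega_0)$. The vanishing conditions and (3.9) persist, and the mean is now at least $1/2$.

Put $\tilde x=\phi*x$. By the Cauchy–Schwarz inequality, (2.1) and (3.9),

$$
d^{-1}\lesssim\int_0^{2\pi}|\mathscr R\tilde x(r_0,\varphi)|^2\,\mathrm d\varphi\le2[\mathscr R\tilde x]_0[\partial_r\mathscr R\tilde x]_0\lesssim d^{-1}\|\tilde x\|_{1/2}.
$$

Thus $\|\tilde x\|_{1/2}\gtrsim1$. On the other hand, for $\beta\in\{1,s\}$,

$$
\|\tilde x\|_\beta\lesssim d^{\beta+1/2}\|x\|_{-1/2}\lesssim d^{\beta-1/2}.
$$

It follows that $\|\tilde x\|_0\ge\|\tilde x\|_{1/2}^2/\|\tilde x\|_1\gtrsim d^{-1/2}$. Dividing $x$ by $\|\tilde x\|_0$ gives all three assertions. ∎

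## 4. Equivariant Layers

### 4.1. Graded Sampling Schemes

For a bounded measurable $W:[0,\infty)\to[0,\infty)$, let $\mathscr W$ be the Fourier multiplier with symbol $W(|\xi|)$. It maps into $\mathcal Z=L^2(\mathbb R^2)$ and commutes exactly with rigid motions. Put $A_0=\{|\xi|\le1\}$ and $A_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. Let $W_j$ be the supremum of the symbol on $A_j$.

**Proposition 4.1.** *Suppose that $\sum_j2^jW_j^{1/s}<\infty$. For every $\varepsilon>0$ there is a sensor set $V$ with*

$$
\#V\lesssim\sum_{j\ge0}2^j(W_j/\varepsilon)^{1/s}
$$

*whose ghosts all satisfy $\|\mathscr Wx\|_0\le\varepsilon\|x\|_s$.*

*Proof.* We may assume $W\not\equiv0$. With a constant $R$ to be chosen at the end, put

$$
\lambda_j=R(W_j/\varepsilon)^{1/s},\qquad\ell_j=\sup_{i\ge0}\lambda_i4^{-(j-i)_+}.
$$

Then $\ell_j\ge\lambda_j$, $\ \ell_j/4\le\ell_{j+1}\le\ell_j$, and $\sum_j2^j\ell_j\le3\sum_j2^j\lambda_j$. Let $p_j\in2^{\mathbb Z}$ satisfy $\ell_j\le p_j<2\ell_j$, and call $j$ *active* if $p_j\ge2^{j+1}$. The set

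$$
V=\bigcup_{j\text{ active}}\Big\{\Big(\cos\frac{k\pi}{p_j},\frac{l\pi}{2^j}\Big):0<k<p_j,\ 0\le l<2^j\Big\} \tag{4.1}
$$

has at most $6\sum_j2^j\lambda_j$ elements.

Let $x$ be a ghost. Write $a_n=a_n(x)$ and $b_j^2=\sum_{2^{j-1}<n\le2^j}a_n^2$. We first show, with a constant independent of $R$, that

$$
\sum_j\ell_j^{2s}b_j^2\lesssim\|x\|_s^2. \tag{4.2}
$$

Inactive indices have $\ell_j\le2^j$, so (2.3) bounds their contribution. For the active indices we use (2.2), which gives

$$
\mathscr Rx(\cos\psi,\varphi)=\sum_{n\ge1}Y_n(\varphi)\sin n\psi,\qquad a_n^2=\frac{\pi n}4\|Y_n\|^2.
$$

Here $\|\cdot\|$ is the root mean square on the circle, and $e^{i(n-1)\varphi}Y_n$ is a polynomial of degree less than $n$ in $e^{2i\varphi}$. The series converges absolutely and uniformly, since $\|Y_n\|_{L^\infty}\lesssim a_n$ and $\sum_na_n<\infty$ by (2.3).

Let $p$ be a value taken by $p_j$ at an active index, and let $d=2^j$ for the largest such index. The mean square of $Y_N$ over the $d$ angles $l\pi/d$ equals $\|Y_N\|^2$ if $N\le d$. It is at most $\lceil N/d\rceil\|Y_N\|^2$ for every $N$.

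At each of these angles, the vanishing data and discrete sine orthogonality give

$$
Y_n=-\sum_{k\ne0}\operatorname{sgn}(k)\,Y_{|n+2kp|}\qquad(1\le n\le d\le p/2).
$$

Taking root mean squares, we obtain $a_n\lesssim\sum_{k\ne0}a_{|n+2kp|}$. Since $\sigma>1$, the Cauchy–Schwarz inequality yields

$$
a_n^2\lesssim\sum_{k\ne0}|k|^\sigma a_{|n+2kp|}^2.
$$

The integers $N=|n+2kp|$ are distinct for distinct pairs $(n,k)$. They satisfy $N\ge p$ and $N\asymp|k|p$. As $\sigma=2s-\alpha$, it follows that

$$
p^{2s}\sum_{n\le d}a_n^2\lesssim\sum_{N\ge p}(p/N)^\alpha N^{2s}a_N^2.
$$

Summing over the distinct powers of two $p$ and using (2.3) proves (4.2).

It remains to pass from polynomial degree to frequency. Let $P_i$ be the Fourier projection onto $|\xi|\le2^i$. Split $x$ into its components with $n\le2^i$ and with $n>2^i$. Applying the second inequality of (2.3), with $\beta=3s$, to the latter part gives

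$$
\|P_ix\|_0^2\lesssim\sum_j2^{-6s(j-i)_+}b_j^2.
$$

By summation by parts,

$$
R^{2s}\varepsilon^{-2}\|\mathscr Wx\|_0^2\le\sum_i(\ell_i^{2s}-\ell_{i+1}^{2s})\|P_ix\|_0^2
\lesssim\sum_jb_j^2\Big(\ell_j^{2s}+\sum_{i<j}\ell_i^{2s}2^{-6s(j-i)}\Big).
$$

Since $\ell_i\le4^{j-i}\ell_j$ for $i<j$, inequality (4.2) bounds the right-hand side by a constant times $\|x\|_s^2$. Choosing $R$ large in terms of $s$ completes the proof. ∎

### 4.2. Construction of Optimal Layers

Let $\Pi$ be the orthogonal projection in $\mathcal X$ onto the orthogonal complement of the ghosts. It is a linear function of the data, so $\mathscr W\Pi$ is a linear layer on $V$. If all ghosts satisfy $\|\mathscr Wx\|_0\le\delta\|x\|_s$, then

$$
\|\mathscr W-\mathscr W\Pi\|_{\mathcal X\to L^2}\le\delta,\qquad\operatorname{def}(\mathscr W\Pi)\le2\delta. \tag{4.3}
$$

If $\|x\|_0=1$ and $\|x\|_s\le2^{js}$, then the energy of $x$ at frequencies $|\xi|>2^{j+1}$ is at most $2^{-2s}<1/2$. For non-increasing $W$ we therefore also have

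$$
\operatorname{gain}(\mathscr W\Pi,2^j)\ge W(2^{j+1})/\sqrt2-\delta2^{js}. \tag{4.4}
$$

*Proof of the upper bound in Theorem 3.1.* Let $W=w_{j_0}$ on $[0,2^{j_0+1}]$, let $W=w_j$ on $(2^j,2^{j+1}]$ for $j_0<j\le J$, and let $W=0$ beyond $2^{J+1}$. Proposition 4.1, with $\varepsilon/8$ in place of $\varepsilon$, gives a sensor set of the required size. By (4.3) and (4.4), the layer $\mathscr L=4\mathscr W\Pi$ has defect at most $\varepsilon$, and

$$
\operatorname{gain}(\mathscr L,2^j)\ge2w_j-\tfrac12\varepsilon2^{js}\ge w_j.\qquad∎
$$

### 4.3. Discretization of a Prescribed Layer

The same cost applies to nonlinear methods that approximate a given equivariant operator. Let $m(W,\varepsilon)$ be the least size of a sensor set $V$ for which some map $\Phi$, not necessarily linear or continuous, satisfies

$$
\|\mathscr Wx-\Phi(\mathrm S_V\mathscr Rx)\|_0\le\varepsilon\qquad\text{for all }x\in\mathcal X\text{ with }\|x\|_s\le1.
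$$

**Corollary 4.2.** *Let $s>1/2$, and let $W\ge0$ be bounded and non-increasing.*

1. *We have $m(W,\varepsilon)=O(\varepsilon^{-1/s})$ as $\varepsilon\to0$ if and only if $\int_0^\infty W(\rho)^{1/s}\,\mathrm d\rho<\infty$.*
2. *For $W(\rho)=(1+\rho^2)^{-t/2}$ with $t\ge0$, that is, for recovery in $H^{-t}$, we have as $\varepsilon\to0$*

$$
m(W,\varepsilon)\asymp_{s,t}\begin{cases}\varepsilon^{-2/(s+t)},&t<s,\\ \varepsilon^{-1/s}\log(1/\varepsilon),&t=s,\\ \varepsilon^{-1/s},&t>s.\end{cases}
$$

*Both statements remain true if a deterministic method may choose each line using the previous measurements.*

*Proof.* Suppose that $\Phi$ achieves error $\varepsilon$ on $V$. A ghost $x$ and its negative have the same data, so $\|\mathscr Wx\|_0\le\varepsilon\|x\|_s$. The same holds for an adaptive method if $V$ is the set of lines it selects for the zero image.

Let $J\ge j_0$ be any index with $W(2^{J+1})\ge8\varepsilon2^{Js}$. By (4.3) and (4.4), the layer $\mathscr W\Pi$ has defect at most $2\varepsilon$ and gain at least $W(2^{j+1})/4$ at bandwidth $2^j$, for $j_0\le j\le J$. Theorem 3.1 gives

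$$
m(W,\varepsilon)\gtrsim\varepsilon^{-1/s}\sum_{j=j_0}^J2^jW(2^{j+1})^{1/s}.
$$

Every $J\ge j_0$ with $W(2^{J+1})>0$ is admissible for small $\varepsilon$, which proves necessity in (1). Choosing $2^J\asymp\varepsilon^{-1/(s+t)}$ proves the lower bounds in (2).

Sufficiency in (1) follows from Proposition 4.1 and (4.3). For the upper bounds in (2), apply Proposition 4.1 with accuracy $\varepsilon/2$ to the symbol truncated at $|\xi|=(2/\varepsilon)^{1/(s+t)}$. The discarded part has norm at most $\varepsilon/2$ from $H^s$ to $L^2$, so (4.3) applies with $\delta=\varepsilon$. ∎

This also covers lifting convolutions of the type used in [1], when their output is measured in $L^2(\mathrm{SE}(2))$. Such a layer sends $x$ to $g\mapsto\langle x,\mathscr P_{\mathcal X}[g]k\rangle$, where $k$ is the backprojected kernel. By Plancherel's theorem its output norm is a constant multiple of $\|\mathscr Wx\|_0$, where $W^2$ is the circular mean of $|\hat k|^2$. The optimal error depends only on the output norms of ghosts, so the corollary applies whenever this $W$ is bounded and non-increasing.

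**Example 4.3.** Take $s=1$, $w_j=2^{-j}$ and $\varepsilon=4^{-J}$. By Theorem 3.1 with constant gains, any one of the requirements $\operatorname{gain}(\mathscr L,2^j)\ge w_j$, $j_0\le j\le J$, can be met with defect $\varepsilon$ using $O(1/\varepsilon)$ sensors. Meeting all of them takes a number of order $\varepsilon^{-1}\log(1/\varepsilon)$.

This loss is specific to line integrals. By (2.3), the $O(N^2)$ Zernike coefficients of degree below $N$ determine an image in the unit ball of $\mathcal X$ to accuracy $O(N^{-2s})$ in $H^{-s}$. Thus $m$ general linear measurements achieve the error $O(m^{-s})$, while by Corollary 4.2 the best $m$ line integrals achieve exactly the order $(\log m/m)^s$.

## 5. Conclusion

Under the hypotheses of Theorem 3.1, we have determined how many sensors an approximately equivariant linear layer needs. No choice of kernel, quadrature weights or scanning geometry improves on the graded scheme (4.1) by more than a constant factor. Inequality (3.2) gives the geometric reason: each required accuracy calls for spanning-tree edges of a corresponding length, and each edge makes only a bounded total contribution across all scales.

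The results concern worst-case errors for exact planar data. Theorem 3.1 does not exclude a nonlinear network that is nearly invariant although its first layer is far from equivariant. It also remains to determine the cost under noise and for restricted image classes, such as the tubes studied in [1].

## References

[1] M. Beckmann and N. Heilenkötter, *Equivariant neural networks for indirect measurements*, arXiv:2306.16506.

[2] T. Berndt and J. Stühmer, *Approximate equivariance via projection-based regularisation*, arXiv:2601.05028.

[3] H. Brezis and P. Mironescu, *Gagliardo–Nirenberg, composition and products in fractional Sobolev spaces*, J. Evol. Equ. 1 (2001), 387–404.

[4] L. Carleson, *Sets of uniqueness for functions regular in the unit circle*, Acta Math. 87 (1952), 325–345.

[5] A. M. Cormack, *Representation of a function by its line integrals, with some radiological applications. II*, J. Appl. Phys. 35 (1964), 2908–2913.

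[6] A. M. Davie and B. K. Øksendal, *Peak interpolation sets for some algebras of analytic functions*, Pacific J. Math. 41 (1972), 81–87.

[7] L. Nirenberg, *On elliptic partial differential equations*, Ann. Scuola Norm. Sup. Pisa 13 (1959), 115–162.

[8] S. G. Kazantsev and A. A. Bukhgeim, *Singular value decomposition for the 2D fan-beam Radon transform of tensor fields*, J. Inverse Ill-Posed Probl. 12 (2004), 245–278.

[9] Y. Liu, T. Mao and J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, arXiv:2611.13952.

[10] R. B. Marr, *On the reconstruction of a function on a circular domain from a sampling of its line integrals*, J. Math. Anal. Appl. 45 (1974), 357–374.

[11] T. Mao, J. W. Siegel and J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.

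[12] F. Natterer, *A Sobolev space analysis of picture reconstruction*, SIAM J. Appl. Math. 39 (1980), 402–411.

[13] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[14] P. P. Petrushev, *Approximation by ridge functions and neural networks*, SIAM J. Math. Anal. 30 (1998), 155–189.

[15] J. W. Siegel and J. Xu, *High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions*, arXiv:2012.07205.

[16] P. Stefanov, *Semiclassical sampling and discretization of certain linear inverse problems*, arXiv:1811.01240.
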